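# Tiered Reinforcement Learning without Gaps: Free Model Selection and Polynomial Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

In tiered reinforcement learning, risk-tolerant users explore on behalf of risk-averse ones. The known benefit is a factor $\log K$ in the regret over $K$ episodes, and it requires a suboptimality gap. Without a gap, tiers do not improve the minimax regret. We show that they still give a polynomial benefit, because they remove the price of model selection.

Our algorithm combines black-box learners in stochastic or adversarial environments. Up to logarithmic factors, the risk-averse tier gets the regret of the simplest correct model class, and the risk-tolerant tier gets the regret of the largest class. In tabular MDPs with $A$ actions, the risk-averse tier can thereby beat every minimax-optimal online algorithm by a factor $\sqrt A$, while both tiers stay minimax optimal.

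For nested tabular classes we determine, up to logarithmic factors, all achievable regrets for any fixed number of tiers with arbitrary sizes and exploration budgets. For arbitrary classes we characterize the adaptation that a second tier makes possible. Under a gap and unique optimal actions, the same algorithm gives constant regret, with a constant that does not depend on the larger classes.

## 1 Introduction

A hospital that wants to improve a treatment plan must decide how widely to search. The best plan may use only a few established drugs, or it may need one of thousands of new candidates. A recommendation service faces the same choice between small and large models. A narrow search is cheap but may miss the optimum, and a wide search is expensive even when there is nothing to find. In online learning this conflict cannot be removed (Lattimore, 2015; Locatelli and Carpentier, 2018; Marinov and Zimmert, 2021).

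Such services often have volunteers or paid testers. Huang et al. (2022) modelled this with two tiers: a risk-tolerant tier O, which explores, and a risk-averse tier E, which exploits. For tabular MDPs with a gap, they gave tier E constant regret while tier O stays near-optimal. Without a gap, they proved that tier E cannot beat the online minimax rate $\sqrt{H^3SAK}$. They left open the effect of an exploration budget and of more than two tiers. We use the following version of their protocol.

> **Framework 1 (Tiered RL with $m$ tiers).** The tiers have known frequencies $q_1,\dots,q_m>0$ that sum to one. For $k=1,\dots,K$:
> 1. The algorithm chooses a policy $\pi_{i,k}$ for each tier $i$.
> 2. A user arrives, who belongs to tier $i$ with probability $q_i$, independently of the past.
> 3. That tier's policy is run for one episode, and the trajectory is observed.

Online learning is the case $m=1$. We study the following question.

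**Without a gap, can the risk-averse tier do polynomially better than online learning, while the risk-tolerant tier stays optimal?**

The answer is yes. Let $\mathcal M_a$ be the class of tabular MDPs in which some optimal policy uses only the first $a$ of the $A$ actions. The algorithm is not told $a$. For large $K$ and rewards in $[0,1]$ per step, we prove the following worst-case regrets, up to logarithmic factors.

| | on $\mathcal M_2$ | on $\mathcal M_a$ | on all MDPs |
|---|---|---|---|
| Every minimax-optimal online algorithm | $\sqrt{H^3SAK}$ | $\sqrt{H^3SAK}$ | $\sqrt{H^3SAK}$ |
| Our tier O | $\sqrt{H^3SAK}$ | $\sqrt{H^3SAK}$ | $\sqrt{H^3SAK}$ |
| Our tier E | $\sqrt{H^3SK}$ | $\sqrt{H^3SaK}$ | $\sqrt{H^3SAK}$ |

**Our first contribution** is a pair of lower bounds (Sec. 3). One shows that no model class with a polynomial regret rate admits a minimax gain while tier O stays optimal. The other limits what $m$ tiers with given budgets can achieve on the classes $\mathcal M_a$.

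**Our second contribution**, the main result, is a black-box algorithm that matches the second bound (Thm. 4.3 and Cor. 4.5). It does not use the structure of the learners or their regret bounds, and it tolerates adversarial environments. For contextual bandits it gives tier E the model selection guarantee that Foster et al. (2020) asked for and that Marinov and Zimmert (2021) proved impossible online.

**Our third contribution** is a characterization for arbitrary model classes (Thm. 4.6). For the purpose of adaptation, a second tier is equivalent to being told the order of magnitude of the regret to aim for.

**Our fourth contribution** is constant regret under a gap, by the same algorithm (Thm. 4.7). The constant depends on the simplest correct class, and the guarantee can be combined with $\sqrt K$ regret against adversarial rewards.

**Closest Related Work.** Huang and He (2023) extend tiered RL to tiers with different dynamics, again under a gap. Bandits with decoupled or free exploration are studied by Avner et al. (2012), Degenne et al. (2018), Rouyer and Seldin (2020), Jung et al. (2020) and Hou et al. (2026).

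It is known that adaptation becomes possible when exploration costs nothing. This holds for simple regret (Grill et al., 2015; Shang et al., 2019) and for bandits with a second query (Lu et al., 2024). Those works do not control the explorer's regret. Here it must stay optimal, even when the learners being explored are misspecified.

Online model selection is addressed by corralling (Agarwal et al., 2017) and regret balancing (Pacchiano et al., 2020). Our analysis borrows from corralling the idea of paying for a learner's reduced data with negative regret. Our weights are those of Prod with many learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014; Koolen and van Erven, 2015). The passage from second-order bounds to fast rates follows Gaillard et al. (2014) and Koolen et al. (2016). Thm. 3.2 applies the argument of Lattimore (2015) to the MDPs of Domingues et al. (2021).

## 2 Preliminary and Problem Formulation

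**Environments.** Episode $k$ takes place in an MDP $M_k$ with horizon $H$. The state and action spaces are arbitrary. The sequence $M_1,\dots,M_K$ is fixed in advance, and it is *stationary* if it is constant. From here on, returns are normalized to $[0,1]$, so regrets must be multiplied by $H$ to compare with the table above.

A policy is a distribution over deterministic, possibly history-dependent, policies. Its expected return in $M_k$ is $V_k(\pi)$. In the stationary case we drop the index and write $V^*$ for the optimal value.

**Nested Tabular Classes.** For $2\le a\le A$, the class $\mathcal M_a$ consists of stationary MDPs with $S$ states, $A$ actions, step-dependent transitions, a fixed initial state and rewards in $[0,1/H]$, in which some optimal policy uses only the actions $1,\dots,a$. We write $D_a=HSa$.

**Performance Measure.** Fix a comparator sequence $\pi^\circ_1,\dots,\pi^\circ_K$. In the stationary case it is always an optimal policy.

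**Definition 2.1 (Pseudo-regret).** The regret of tier $i$ is
$$\mathrm{Regret}_i=q_i\,\mathbb E\sum_{k=1}^K\big(V_k(\pi^\circ_k)-V_k(\pi_{i,k})\big).$$

Let $K_i=q_iK$, and assume $K\ge8$. "Two tiers" means tiers O and E with frequencies $1/2$, unless stated otherwise. A two-tier algorithm also runs in the paired protocol of Huang et al. (2022), by discarding one of the two trajectories at random. Each regret then doubles.

Given budgets $B_1,\dots,B_m\ge0$ and a complexity $D\ge1$, define
$$\varepsilon(D)=\min\Big\{1,\ \min_{i\le m}\max\Big\{\sqrt{D/K_i},\ D/B_i\Big\}\Big\},\tag{1}$$
with $D/0=\infty$. This will be the optimal loss per user. The notation $\tilde O$ hides polylogarithmic factors.

## 3 Lower Bounds without Gap Assumption

We first extend the negative result of Huang et al. (2022) from tabular MDPs to all model classes, in the regime where tier O stays optimal. Proofs for this section are in Appx. A.

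**Theorem 3.1 (No minimax gain).** Let $R^*(n)$ be the online minimax regret of any class of stationary environments. If a two-tier algorithm has worst-case regrets $R_{\mathrm O}$ and $R_{\mathrm E}$ over $K$ episodes, then for every integer $N\ge0$,
$$R^*((N+1)K)\le R_{\mathrm O}+(2N+1)R_{\mathrm E}.$$
In particular, suppose $R^*(n)\ge cn^\gamma$ for all $n\ge K$ and $R_{\mathrm O}\le\lambda cK^\gamma$, where $\gamma>0$ and $\lambda\ge1$. Then $R_{\mathrm E}\ge cK^\gamma/\big(3(2\lambda)^{1/\gamma}\big)$.

So the worst case over a single class hides any polynomial gain. We therefore look at several classes at once.

**Theorem 3.2 (Lower bound for $m$ tiers).** Let $S\ge8$ and $H\ge3\log_2S$. Take any algorithm for Framework 1, and let $B_i$ be the worst-case regret of tier $i$ on $\mathcal M_2$. Then for every tier $i$ and every $2\le a\le A$,
$$\sup_{M\in\mathcal M_a}\mathrm{Regret}_i\ \ge\ \max\Big\{B_i,\ \frac{2^{-19}}{m}\,K_i\,\varepsilon(D_a)\Big\}.$$

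To notice an improvement of size $\varepsilon$ in a class of complexity $D$, some tier must supply about $D/\varepsilon^2$ users. That tier loses about $D/\varepsilon$ when no improvement exists. With one tier, the users who benefit from the search also pay for it. With several tiers they need not.

## 4 Free Model Selection for the Risk-Averse Tier

### 4.1 The Algorithm

A *learner* is an online algorithm that proposes a policy from the episodes it has been given. Our algorithm maintains an incumbent policy $\pi^{\mathrm E}_k$ and runs A/B tests of learners against it. A learner that wins tests gains weight in the incumbent. A learner that loses too much is restarted with half as many users.

The input is a countable list of *trials*. A trial consists of a learner, a host tier, a share $w>0$, an allowance $b\ge0$ and a number of lives $L$. The shares hosted by tier $i$ sum to at most $q_i$.

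A trial runs fresh *copies* $l=0,\dots,L-1$ of its learner in succession, starting with copy $0$. A copy $c$ with index $l$ has:

- a rate $p_c=w2^{-l}$;
- a score $S_c$, initially $0$;
- a wealth $W_{c,\eta}$ for each $\eta\in\{1/2,1/4,\dots\}$, initially $1$.

Split $[0,1)$ into intervals of lengths $q_1,\dots,q_m$. Give each trial its own subinterval of length $w$ inside the interval of its host. The *window* of a copy is the initial part of length $p_c$ of that subinterval.

> **Algorithm 1.** In episode $k$:
> 1. Each active copy $c$ has a current proposal $\pi^c_k$. Let $\pi^{\mathrm E}_k$ be their mixture with weights proportional to $\omega_c=p_c^2\sum_\eta\eta^2W_{c,\eta}$. If no copy is active, choose it arbitrarily.
> 2. Draw $\xi_k$ uniformly from the interval of the arriving user's tier, and draw a fair sign $\sigma_k$. If $\xi_k$ lies in no active window, run $\pi^{\mathrm E}_k$ and go to the next episode.
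> 3. Otherwise the owner $c$ of the window is *tested*. Draw deterministic policies $\pi'\sim\pi^c_k$ and $\pi''\sim\pi^{\mathrm E}_k$ independently. If $\sigma_k=1$, run $\pi'$ and give the episode to $c$; we say that $c$ is *fed*. If $\sigma_k=-1$, run $\pi''$.
> 4. If $\pi'$ and $\pi''$ prescribe different actions somewhere on the observed trajectory, let $X_k$ be $\sigma_k$ times the return. Otherwise let $X_k=0$. Add $X_k$ to $S_c$, and multiply each $W_{c,\eta}$ by $1+\eta X_k$.
> 5. If $S_c<-b$, retire $c$ and activate the next copy of its trial, if there is one.

A tier that hosts no trial always receives $\pi^{\mathrm E}_k$, and its data are never used. We write
$$\mathrm{Regret}(\pi^{\mathrm E})=\mathbb E\sum_{k=1}^K\big(V_k(\pi_k^\circ)-V_k(\pi^{\mathrm E}_k)\big).$$

### 4.2 Main Results and Analysis

We ask only that one learner perform well on the actual environments. The others may behave arbitrarily. Proofs for this subsection are in Appx. B.

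**Condition 4.1 (Regret curve).** A learner has *curve* $R$ if $R:[0,\infty)\to[0,\infty)$ is concave and nondecreasing and the following holds. When the learner is run from scratch on any subsequence $M_{k_1},\dots,M_{k_n}$, its proposals $\pi_1,\dots,\pi_n$ satisfy
$$\mathbb E\max_{0\le t\le n}\sum_{s=1}^t\big(V_{k_s}(\pi^\circ_{k_s})-V_{k_s}(\pi_s)\big)\le R(n).$$

In the stationary case this is an ordinary bound on expected regret. In the adversarial case it follows from standard high-probability bounds (Appx. E).

**Lemma 4.2 (Properties of Algorithm 1).**

(a) Given the past and that $c$ is tested, $X_k$ has mean $\frac12\big(V_k(\pi^c_k)-V_k(\pi^{\mathrm E}_k)\big)$.

(b) The total wealth $\Phi=\sum_{c,\eta}\frac12p_c\eta W_{c,\eta}$, summed over all past, present and future copies, is a nonnegative martingale that starts at a value at most $1$.

(c) Suppose $c$ is activated with probability $\beta$ and its learner has curve $R$. Then
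$$\mathbb E\sum_{k:\,c\text{ active}}\big(V_k(\pi_k^\circ)-V_k(\pi^c_k)\big)\le\frac{2\beta}{p_c}R(p_cK).$$

(d) Define the *surcharge* of $c$ as $s_c=-\mathbb E S_c$, with the score taken after episode $K$. Then
$$\mathrm{Regret}_i=q_i\,\mathrm{Regret}(\pi^{\mathrm E})+\sum_{c\text{ hosted by }i}s_c,\qquad s_c\le\min\{b+1,\ p_cK\}.$$
In the stationary case, $s_c$ is also at most the expected $K$-episode regret of the learner.

Part (d) bounds the extra cost of hosting trials in every environment. The main theorem bounds the regret that all tiers share.

**Theorem 4.3 (Main theorem).** Consider a trial with share $w\ge1/K$, allowance $b\ge1$ and $L=\lfloor\log_2(wK)\rfloor+1$ lives. Suppose its learner has curve $R$, and put $\bar R(n)=R(n)+7\log(2K)\sqrt n$. Whatever the other trials are,
$$\mathrm{Regret}(\pi^{\mathrm E})\le 2\log_2(2K)\cdot K\cdot\frac{\bar R(n)}{n}+2$$
for every $n\in(0,wK]$ with $\bar R(n)\le b/2$.

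Thus every user gets the average loss that the learner reaches on as many episodes as its host can afford. The allowances of the other trials do not appear. In online model selection they are added to the bound.

**Proof Sketch.** By Lem. 4.2(b), no copy can beat the incumbent by much more than the noise in its tests. If a copy is retired, the incumbent has beaten it by about $b/p_c$, counted over all episodes. This gain pays for the regret of the next copy, although that copy sees only half as much data. The sum over copies therefore stops growing once their regret fits within the allowance.

**Corollary 4.4 (Arbitrary tiers and budgets).** Given $J$ learners and budgets $B_1,\dots,B_m\ge0$, the trials can be chosen so that the following holds. If some learner has curve $\sqrt{Dn}$ with $D\ge1$, then for every tier $i$,
$$\mathrm{Regret}_i\le B_i+O(J\log^4K)\,K_i\,\varepsilon(D).$$
The choice depends neither on $D$ nor on which learner this is.

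**Corollary 4.5 (Optimal region and polynomial separation).**

(i) For any budgets, one algorithm satisfies, for all $i$ and $a$ simultaneously,
$$\sup_{M\in\mathcal M_a}\mathrm{Regret}_i\le B_i+\tilde O\big(K_i\,\varepsilon(D_a)\big).$$
Under the conditions of Thm. 3.2, every algorithm is therefore matched by one of these, on every tier and every class, up to a factor $\tilde O(m)$.

(ii) With two tiers, one algorithm satisfies, on $\mathcal M_a$ for all $a$ simultaneously,
$$\mathrm{Regret}_{\mathrm E}=\tilde O\big(\sqrt{HSaK}\big),\qquad \mathrm{Regret}_{\mathrm O}=\tilde O\big(\sqrt{HSAK}\big).$$

(iii) Under the conditions of Thm. 3.2, let an online algorithm have regret at most $\lambda\sqrt{HSAK}$ on $\mathcal M_A$, where $K>2^{38}\lambda^2HSA$. Then its worst-case regret on $\mathcal M_2$ is at least $2^{-19}\lambda^{-1}\sqrt{HSAK}$.

### 4.3 A Characterization for Arbitrary Model Classes

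Let $\mathcal M$ be any class of stationary environments. Let $f_{\mathrm E}\le f_{\mathrm O}$ be arbitrary functions from $\mathcal M$ to $[\sqrt K,K]$, which prescribe target regrets instance by instance. Put $\mathcal M(r)=\{M:f_{\mathrm E}(M)\le r\}$.

**Theorem 4.6 (What a second tier is worth).** Consider two statements.

- **(Tiered)** Some two-tier algorithm has $\mathrm{Regret}_{\mathrm E}\le f_{\mathrm E}(M)$ and $\mathrm{Regret}_{\mathrm O}\le f_{\mathrm O}(M)$ on every $M\in\mathcal M$. Moreover, for each $r\ge\sqrt K$, some online algorithm has regret at most $r$ on $\mathcal M(r)$.
- **(Online)** For each $r\ge\sqrt K$, some online algorithm has regret at most $\min\{r,f_{\mathrm O}(M)\}$ on every $M\in\mathcal M(r)$.

The first implies the second with its regret bounds multiplied by $6$. The second implies the first with its regret bounds multiplied by $O(\log^3K)$.

The proof is in Appx. C. The last clause of (Tiered) restricts the theorem to adaptation: tier E is not asked to beat an online algorithm that is told $r$.

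Taking $f_{\mathrm O}$ constant gives a simple special case. Consider any nested classes, however many, with online regrets $\sqrt K\le r_1\le\dots\le r_J$. Then tier E can have regret $\tilde O(r_j)$ on class $j$ for all $j$ at once, while tier O has regret $\tilde O(r_J)$.

### 4.4 Constant Regret under a Gap

An *ensemble* of a learner, with weight $w\le1$ and allowance $b$, is a sequence of trials $t=1,2,\dots$. Each has this learner, allowance $b$, one life, and share $p_t=\frac w{16}e^{-t/16}$. The shares sum to less than $w$.

**Theorem 4.7 (Constant regret).** Suppose the trials include an ensemble.

(i) In every environment, its surcharges sum to at most $16(b+1)\log K+2$.

(ii) Let the environment be stationary. Suppose each state has a unique optimal action at each step, and every other action has gap $V_h^*(s)-Q_h^*(s,a)\ge\Delta$, where $\Delta\in(0,1]$. Suppose that, with probability at least $1/2$, the learner's total pseudo-regret over an infinite run is at most $G$. If $b\ge2G+256/\Delta$, then for every $K$, whatever the other trials are,
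$$\mathrm{Regret}(\pi^{\mathrm E})=O\Big(\frac1w\Big(G+\frac1\Delta\log\frac2{w\Delta}\Big)\Big).$$

The proof is in Appx. D. It uses Step 4 of the algorithm: a test is noisy only when the two policies disagree, and under a gap they can disagree only if one of them makes a mistake.

### 4.5 Interpretation of Results

The published guarantees used below are stated in Appx. E.

**Budgets and many tiers.** Formula (1) describes the effect of an exploration budget, from $B_i=0$ to fully decoupled exploration. It also shows why several exploring tiers are useful. Take one tier with $K_1=B_1=N^3$ and a larger, more cautious one with $K_2=N^4$ and $B_2=N^2$. Dropping the second increases $\varepsilon(1)$ by a factor $\sqrt N$. Dropping the first does the same to $\varepsilon(N^2)$.

**Better exponents of $K$.** For $\alpha$-Hölder bandits on $[0,1]$, the minimax regret is of order $K^{(\alpha+1)/(2\alpha+1)}$ up to logarithms (Kleinberg, 2004). An online algorithm that is optimal for $\alpha=1/2$ also has regret about $K^{3/4}$ on Lipschitz instances (Locatelli and Carpentier, 2018; Hadiji, 2019). By Thm. 4.6, tier E can have $\tilde O(K^{2/3})$ on those instances, while both tiers keep $\tilde O(K^{3/4})$ for $\alpha=1/2$.

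**Adversarial contextual bandits.** Let $\Pi_1\subset\Pi_2\subset\dots\subset\Pi_{\max}$ be finite policy classes with at least two elements. Keep the largest class in each dyadic range of $\log|\Pi_j|$ up to $K$, which leaves $O(\log K)$ classes. Apply Cor. 4.4 with Exp4.P and $B_{\mathrm O}=\sqrt{AK\log|\Pi_{\max}|}$. Tier E has regret $\tilde O(\sqrt{AK\log|\Pi_j|})$ against every $\Pi_j$, and tier O has regret $\tilde O(B_{\mathrm O})$.

**Constants that ignore the larger classes.** Take candidate feature maps of dimensions $d_1,\dots,d_J$ for a linear MDP. Assume the gap condition of Thm. 4.7 with $\Delta$ known. Cert-LSVI-UCB has $G_j=\tilde O(d_j^3H^3/\Delta)$ when map $j$ is correct. Let tier O host its ensemble with weight $1/(2j(j+1))$ and allowance $2G_j+256/\Delta$. If map $j$ is correct, tier E has regret $\tilde O(j^2d_j^3H^3/\Delta)$ for all $K$. Tier O pays an additional $O\big(\sum_{j'}(G_{j'}+1/\Delta)\log K\big)$.

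**Scarce volunteers.** Suppose tier O has frequency $q\le1/2$. Under the assumptions of Thm. 4.7(ii), use one ensemble with $w=1/2$ and $b=2G+256/\Delta$. Let tier E host its first $\lceil16\log(1/q)\rceil$ trials, and let tier O host the rest. Then tier E has regret $O\big((G+1/\Delta)\log(1/q)+\Delta^{-1}\log(2/\Delta)\big)$. This carries the $\log(1/q)$ dependence of Degenne et al. (2018) from bandits to MDPs.

**Best of both worlds.** Consider a tabular MDP with fixed unknown transitions. Let tier O host a trial of UOB-REPS as in Thm. 4.3, with share $1/4$ and allowance $2\bar R(K)$. Add an ensemble of Cert-LSVI-UCB with one-hot features, weight $1/4$ and allowance $\sqrt K$. Both tiers have regret $\tilde O(HS\sqrt{AK})$ against adversarial rewards.

If the environment satisfies the gap condition of Thm. 4.7, the regret of tier E is polynomial in $S,A,H,1/\Delta$ and independent of $K$. Indeed, either $\sqrt K\ge2G+256/\Delta$ and that theorem applies, or $K$ itself is so bounded. This needs no knowledge of $\Delta$. It gives an MDP counterpart of the result of Rouyer and Seldin (2020). The exponential variance that Huang et al. (2022) identified as the obstacle does not arise, since we randomize over learners rather than actions.

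## 5 Conclusion

Tiers cannot improve a polynomial minimax rate while the explorers stay optimal. They can, however, remove the price of not knowing the right model class, and for nested tabular classes formula (1) gives the optimal trade-off.

Several questions remain. **(i)** We have not determined the optimal logarithmic factors. **(ii)** Our adversary is oblivious, and all tiers face the same environment. **(iii)** Thm. 4.7 needs unique optimal actions, and logarithmic regret for the host needs a known lower bound on the gap. It therefore complements the theorem of Huang et al. (2022), which needs neither. **(iv)** Thm. 4.6 does not cover targets below the online regret of a known class, which tier E may reach when tier O pays for costly information.

## A Lower Bounds

### A.1 Proof of Theorem 3.1

An online algorithm can simulate the two-tier algorithm by drawing the tiers itself. After simulated episode $k$, let it play $\pi_{\mathrm E,k}$ for $N$ more episodes and discard those data. The simulated episodes cost at most $R_{\mathrm O}+R_{\mathrm E}$. Since $q_{\mathrm E}=1/2$, the extra episodes cost at most $2NR_{\mathrm E}$. This proves the inequality.

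For the second claim take $N+1=\lceil(2\lambda)^{1/\gamma}\rceil$. Then $(2N+1)R_{\mathrm E}\ge2\lambda cK^\gamma-\lambda cK^\gamma\ge cK^\gamma$, and $2N+1\le3(2\lambda)^{1/\gamma}$. ∎

### A.2 Proof of Theorem 3.2

The bound $B_i$ holds because $\mathcal M_2\subseteq\mathcal M_a$. For the other bound, fix $i$ and $a$, and put $\epsilon=2^{-16}\varepsilon(D_a)/m$.

**Step 1: The hard MDPs.** Let $T=\lfloor H/3\rfloor$, and let $d$ be the largest integer with $2^{d+1}+2\le S$. The assumptions give $T\ge\max\{3,H/4\}$, $2^d\ge\max\{2,S/8\}$ and $d+1\le H/3$.

The states are a waiting state, a complete binary tree with $2^d$ leaves, and absorbing states *good* and *bad*. Any remaining states are unreachable.

- The episode starts in the waiting state. Before step $T$, action 1 stays there and all other actions move to the root. At step $T$ every action moves to the root.
- At an inner node, action 1 moves left and all other actions move right.
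- An *arm* is a triple $x$ consisting of the step of leaving the waiting state, a leaf, and the action taken at that leaf. It leads to *good* with probability $\mu(x)$ and to *bad* otherwise.
- The state *good* pays $1/H$ in each of the last $T$ steps. All other rewards are zero.

Each episode pulls exactly one arm and is absorbed by step $T+d+2\le H-T+1$. The value of arm $x$ is therefore $\mu(x)T/H$.

Fix an arm $x_0$ whose last action is 1. In $M^0$, let $\mu(x_0)=\frac12+\epsilon$ and $\mu=\frac12$ elsewhere. Then $M^0\in\mathcal M_2$.

Let $\mathcal X$ be the set of other arms whose last action is at most $a$. Its size is $T2^da-1\ge\max\{11,D_a/64\}$. For $x\in\mathcal X$, obtain $M^x\in\mathcal M_a$ from $M^0$ by setting $\mu(x)=\frac12+2\epsilon$. In all these MDPs, each suboptimal arm costs at least $\epsilon/4$.

**Step 2: The budgets limit the information.** Under $M^0$, tier $j$ pulls arms other than $x_0$ at most $\min\{K_j,4B_j/\epsilon\}$ times in expectation.

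Let $\kappa_x$ be the KL divergence from the law of the whole interaction under $M^0$ to its law under $M^x$. Each pull of $x$ contributes $-\frac12\log(1-16\epsilon^2)\le16\epsilon^2$. By the chain rule,
$$\sum_{x\in\mathcal X}\kappa_x\le64\sum_{j=1}^m\min\{K_j\epsilon^2,B_j\epsilon\}\le2^{-10}D_a.$$
The last step holds because (1) gives $\min\{K_j\varepsilon(D_a)^2,B_j\varepsilon(D_a)\}\le D_a$ for every $j$. The average of $\kappa_x$ is thus at most $1/16$, so at least six arms in $\mathcal X$ have $\kappa_x\le1/8$.

**Step 3: Conclusion.** Let $F_x\in[0,1]$ be the average over $k$ of the probability that $\pi_{i,k}$ pulls $x$. Since $\sum_xF_x\le1$, at most three arms have $\mathbb E_{M^0}F_x>1/4$. Choose $x\in\mathcal X$ with $\kappa_x\le1/8$ and $\mathbb E_{M^0}F_x\le1/4$. Pinsker's inequality gives $\mathbb E_{M^x}F_x\le1/2$. On $M^x$, tier $i$ therefore has regret at least $K_i\epsilon/8$. ∎

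## B Analysis of Algorithm 1

The pairs $(\xi_k,\sigma_k)$ are i.i.d., and $\xi_k$ is uniform on $[0,1)$. Given the past, which includes the current proposals, an active copy $c$ is tested with probability $p_c$ and fed with probability $p_c/2$. We use throughout that
$$z-z^2\le\log(1+z)\le z\qquad\text{for }|z|\le1/2.\tag{2}$$

### B.1 Proof of Lemma 4.2

(a) Fix $\pi'$ and $\pi''$. Their trajectory laws coincide on the event that they prescribe the same action at every step. This event contributes equally to $V_k(\pi')$ and $V_k(\pi'')$, so it cancels in their difference. Averaging over $\sigma_k$, $\pi'$ and $\pi''$ gives the claim. Summing over episodes, we also get
$$\mathbb ES_c=\frac{p_c}2\,\mathbb E\sum_{k:\,c\text{ active}}\big(V_k(\pi^c_k)-V_k(\pi^{\mathrm E}_k)\big).\tag{3}$$

(b) We have $\sum_cp_c\le2$ and $\sum_\eta\eta=1$, so $\Phi\le1$ initially. After $k$ episodes $\Phi\le(3/2)^k$, so all sums converge absolutely. By (a), the conditional mean of the increment of $\Phi$ is
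$$\frac14\sum_{c\text{ active}}\omega_c\big(V_k(\pi^c_k)-V_k(\pi^{\mathrm E}_k)\big).$$
This is zero by the definition of $\pi^{\mathrm E}_k$.

(c) The left side equals $2/p_c$ times the expectation of the same sum restricted to the episodes in which $c$ is fed.

Condition on the history up to the activation of $c$, and on all later pairs $(\xi_k,\sigma_k)$. This fixes the episodes $k_1<\dots<k_N$ in which $c$ would be fed if it were never retired. The copy runs from scratch on this subsequence, and retirement only cuts the run short. Its regret on fed episodes is thus a prefix sum of the full run, and by Cond. 4.1 it has conditional mean at most $R(N)$.

Given the history up to activation, $N$ has mean at most $p_cK$. Jensen's inequality and the monotonicity of $R$ finish the proof.

(d) A user receives a draw from $\pi^{\mathrm E}_k$ unless some copy is fed. The identity therefore follows from (3). A score never falls below $-b-1$, and (3) gives $|s_c|\le p_cK$.

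In the stationary case, use $V(\pi^{\mathrm E}_k)\le V^*$ in (3). Then apply (c) with the constant curve equal to the learner's expected $K$-episode regret. ∎

### B.2 Proof of Theorem 4.3

Index the copies of the trial by $l$. Put $p_l=w2^{-l}$ and $n_l=p_lK$, so that $n_0=wK$ and $1\le n_{L-1}<2$. Let $\beta_0=1$. Let $\beta_{l+1}$ be the probability that copy $l$ has been retired by the end of episode $K$. For $l<L$, copy $l$ is then activated with probability $\beta_l$.

**Step 1: The score of one copy.** Let $\eta$ be the smallest power of two that is at least $1/(2\sqrt{n_l})$. Then $\eta\le\min\{1/2,1/\sqrt{n_l}\}$. Let $N_l$ be the number of tests of copy $l$, so that $\mathbb EN_l\le\beta_ln_l$.

Put $\Lambda=3\log(2K)$. By (2) and the inequality $\log W\le\Lambda+e^{-\Lambda}W$,
$$S_l\le\eta N_l+\frac{\log W_{l,\eta}}\eta\le\eta N_l+\frac\Lambda\eta+\frac{e^{-\Lambda}W_{l,\eta}}\eta.$$
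Lem. 4.2(b) gives $\mathbb EW_{l,\eta}\le2/(p_l\eta)$. The last term therefore has mean at most $8Ke^{-\Lambda}=K^{-2}$.

We use this bound when the copy is activated and not retired. If it is retired then $S_l<-b$, and if it is never activated then $S_l=0$. Since $1+2\Lambda\le7\log(2K)$,
$$\mathbb ES_l\le7\beta_l\log(2K)\sqrt{n_l}-\beta_{l+1}b+K^{-2}.$$

**Step 2: The regret during one life.** Combine this with (3) and Lem. 4.2(c), and use $p_l\ge1/K$:
$$\mathbb E\sum_{k:\,l\text{ active}}\big(V_k(\pi_k^\circ)-V_k(\pi^{\mathrm E}_k)\big)\le\frac{2K}{n_l}\big(\beta_l\bar R(n_l)-\beta_{l+1}b\big)+\frac2K.$$

**Step 3: Summation.** The episodes after the last copy is retired contribute at most $\beta_LK$. Sum over $l$, and collect the terms with the same $\beta_l$. Using $n_{l-1}=2n_l$ and $L\le K$, we obtain
$$\mathrm{Regret}(\pi^{\mathrm E})\le\frac{2K\bar R(n_0)}{n_0}+\sum_{l=1}^{L-1}\frac{2K\beta_l}{n_l}\Big(\bar R(n_l)-\frac b2\Big)+\beta_LK\Big(1-\frac{2b}{n_{L-1}}\Big)+2.$$

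The term with $\beta_L$ is nonpositive, because $n_{L-1}<2\le2b$. A term of the sum with $n_l\le n$ is nonpositive, because $\bar R(n_l)\le\bar R(n)\le b/2$.

Every other term, including the first, has $n_l\ge n$. The ratio $\bar R(x)/x$ is nonincreasing, since $\bar R$ is concave and nonnegative. Each such term is thus at most $2K\bar R(n)/n$, and there are at most $L\le\log_2(2K)$ of them. ∎

### B.3 Proof of Corollary 4.4

Put $\ell=\log_2(2K)$ and $b_i=B_i/(2J\ell)$. If $K_i\ge J$ and $b_i\ge1$, let tier $i$ host one trial per learner, with share $q_i/J$, allowance $b_i$ and lives as in Thm. 4.3. Otherwise it hosts nothing. Its surcharges sum to at most $B_i$, because $J\ell(b_i+1)\le B_i$ when $b_i\ge1$.

Fix any tier $i$, and let $e_i=\max\{\sqrt{D/K_i},D/B_i\}$. If it hosts nothing, then $e_i\ge1/(2J\ell)$, so $\mathrm{Regret}(\pi^{\mathrm E})\le K\le2J\ell Ke_i$.

Otherwise put $\lambda=8\log(2K)$, so that $\bar R(n)\le\lambda\sqrt{Dn}$. The choice $n=\min\{K_i/J,\ b_i^2/(4\lambda^2D)\}$ is admissible in Thm. 4.3, and it gives $\bar R(n)/n\le4J\ell\lambda^2e_i$.

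Since $Ke_i\ge1$, both cases yield $\mathrm{Regret}(\pi^{\mathrm E})=O(J\log^4K)\,Ke_i$. Take the minimum over $i$ and with the trivial bound $K$, and apply Lem. 4.2(d). ∎

### B.4 Proof of Corollary 4.5

(i) For $j=1,\dots,\lceil\log_2A\rceil$, let learner $j$ be algorithm (L1) of Appx. E, restricted to the first $\min\{2^j,A\}$ actions. On $\mathcal M_a$, learner $\lceil\log_2a\rceil$ has curve $\sqrt{Dn}$ with $D=\tilde O(D_a)$. Apply Cor. 4.4, noting that $\varepsilon(\lambda D)\le\lambda\varepsilon(D)$ for $\lambda\ge1$. To match a given algorithm, take $B_i$ as in Thm. 3.2.

(ii) Take $B_{\mathrm E}=0$ and $B_{\mathrm O}=\sqrt{D_AK}$. Then $\varepsilon(D_a)\le\sqrt{2D_a/K}$.

(iii) Let $B$ be the worst-case regret on $\mathcal M_2$. Thm. 3.2 with $m=1$ gives $\lambda\sqrt{D_AK}\ge2^{-19}K\min\{1,D_A/B\}$. The assumption on $K$ rules out the value $1$ for the minimum. Rearranging gives the claim. ∎

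## C Proof of Theorem 4.6

**(Online) implies (Tiered).** Consider the levels $r=2^j\sqrt K$ for $0\le j\le\lceil\frac12\log_2K\rceil$, and let $J$ be their number. For each level, tier O hosts a trial of the corresponding online algorithm. It has share $w=1/(2J)\ge1/K$, allowance $16r\log(2K)$, and lives as in Thm. 4.3.

Fix $M$. The smallest level $r\ge f_{\mathrm E}(M)$ satisfies $r\le2f_{\mathrm E}(M)$, and its learner has the constant curve $r$. Hence $\bar R(wK)\le8r\log(2K)$. Thm. 4.3 with $n=wK$ gives $\mathrm{Regret}(\pi^{\mathrm E})=O(\log^3K)f_{\mathrm E}(M)$.

It remains to bound the surcharges of the $O(\log^2K)$ copies by Lem. 4.2(d). A copy at a level $r<f_{\mathrm E}(M)$ has surcharge $O(r\log K)$, because of its allowance. A copy at a level $r\ge f_{\mathrm E}(M)$ has surcharge at most its learner's regret, which is at most $f_{\mathrm O}(M)$. The total is $O(\log^3K)f_{\mathrm O}(M)$.

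**(Tiered) implies (Online).** Fix $r\ge\sqrt K$. Simulate the two-tier algorithm, drawing the tiers at random. Let $Y_k$ be the return of episode $k$, with a plus sign for tier E and a minus sign for tier O. As soon as $\sum_kY_k>2r$, switch to the online algorithm that has regret at most $r$ on $\mathcal M(r)$. Let $\tau\le K$ be the last simulated episode.

Fix $M\in\mathcal M(r)$. Put $o_k=\frac12(V^*-V(\pi_{\mathrm O,k}))$ and $e_k=\frac12(V^*-V(\pi_{\mathrm E,k}))$. The conditional mean of $Y_k$ is $o_k-e_k$. The regret of our online algorithm is at most
$$\mathbb E\sum_{k\le\tau}(o_k+e_k)+r\Pr(\text{switch}).\tag{4}$$

Optional stopping gives $\mathbb E\sum_{k\le\tau}(o_k-e_k)\le2r+1$. Also $\mathbb E\sum_{k\le\tau}e_k\le f_{\mathrm E}(M)\le r$. So (4) is at most $5r+1\le6r$.

A switch requires either that $\sum_{k\le\tau}o_k>r$, or that the martingale $\sum_k(Y_k-o_k+e_k)$ exceed $r$. Markov's inequality and Kolmogorov's maximal inequality give $\Pr(\text{switch})\le f_{\mathrm O}(M)/r+K/r^2$. Since $K/r\le\sqrt K\le f_{\mathrm O}(M)$, the quantity (4) is also at most $4f_{\mathrm O}(M)$. ∎

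## D Proof of Theorem 4.7

(i) Use the bound $b+1$ of Lem. 4.2(d) for $t\le16\log K$, and the bound $p_tK$ for larger $t$. The latter terms sum to at most $1/(16(1-e^{-1/16}))\le2$.

(ii) We identify trial $t$ with its only copy. Put $y_k=V^*-V(\pi^{\mathrm E}_k)$ and $Y=\sum_{k\le K}y_k$. Let $\eta$ be the power of two in $(\Delta/64,\Delta/32]$.

**Step 1: Tests have small variance.** Let $\pi^*$ take the optimal action everywhere. For a deterministic policy $\pi$, the loss $V^*-V(\pi)$ is the expected sum of the gaps of its actions. So $\pi$ departs from $\pi^*$ with probability at most $(V^*-V(\pi))/\Delta$.

The probability that several deterministic policies agree along the whole trajectory is the same whichever of them is run. A union bound under $\pi^*$ thus shows that $\pi'$ and $\pi''$ disagree with probability at most $(2V^*-V(\pi')-V(\pi''))/\Delta$.

In the rest of this step and in Step 2, expectations are conditional on the past and on copy $t$ being tested in episode $k$. With $x=V^*-V(\pi^t_k)$ and $y=y_k$, we have shown that $\mathbb EX_k^2\le(x+y)/\Delta$.

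**Step 2: A supermartingale.** Let $\rho_t$ be the pseudo-regret of copy $t$ on the episodes it has been fed so far. Define $F_t=e^{-2\eta\rho_t}/W_{t,\eta}$. This changes only when $t$ is tested. By (2), it is then multiplied by at most $e^{-Z}$, where
$$Z=\eta X_k-\eta^2X_k^2+2\eta x\,\mathbb I[\sigma_k=1],\qquad|Z|\le1.$$
Lem. 4.2(a) gives $\mathbb EZ=\eta(x+y)/2-\eta^2\mathbb EX_k^2$. Also $\mathbb EZ^2\le3\eta^2\mathbb EX_k^2+4\eta^2x$. Using $e^{-Z}\le1-Z+Z^2$ and Step 1,
$$\mathbb Ee^{-Z}\le1-\frac{\eta(x+y)}2+\frac{8\eta^2(x+y)}\Delta\le1-\frac{\eta y}4.\tag{5}$$

**Step 3: An early copy is good and survives.** Generate in advance an independent infinite run of the learner for each copy, and reveal its next episode whenever the copy is fed. Call a copy *good* if its run has total pseudo-regret at most $G$. By Hoeffding's inequality, at least $t/4$ of the first $t$ copies are good, except with probability $e^{-t/8}$.

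At most one copy is tested per episode. By (5), $\prod_{s\in U}F_s$ is therefore a nonnegative supermartingale starting at $1$, for every finite set $U$.

By (2), $W_{s,\eta}\le e^{\eta S_s}$. So a good copy that has been retired has $F_s\ge e^{\eta(b-2G)}\ge e^4$. By Markov's inequality, the probability that all copies in $U$ are good and retired by episode $K$ is at most $e^{-4|U|}$. A union bound over the sets $U\subseteq\{1,\dots,t\}$ with $|U|\ge t/4$ gives at most $2^te^{-t}\le e^{-t/8}$.

With probability at least $1-2e^{-t/8}$, some copy $s\le t$ is therefore good and active throughout.

**Step 4: A surviving good copy bounds the regret.** By (5), the process $F_s\exp\big(\frac14\eta p_s\sum_ky_k\big)$ is a supermartingale, where the sum runs over the episodes so far in which $s$ was active. After episode $K$ it is at most $e^t$ for all $s\le t$, except with probability $te^{-t}$.

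By Lem. 4.2(b), $\Phi\le e^t$ except with probability $e^{-t}$. This implies $W_{s,\eta}\le2e^t/(p_s\eta)$.

With probability at least $1-4e^{-t/8}$, these events and that of Step 3 all hold. The surviving copy $s$ then satisfies
$$\frac{\eta p_sY}4\le2\eta G+2t+\log\frac2{p_s\eta}.$$
Since $p_s\ge p_t$ and $\eta>\Delta/64$, it follows that
$$Y\le Y_t:=\frac{Cte^{t/16}}w\Big(G+\frac1\Delta\log\frac2{w\Delta}\Big)$$
for an absolute constant $C$. Finally,
$$\mathbb EY\le Y_1+\sum_{t\ge1}4e^{-t/8}Y_{t+1}=O(Y_1).\qquad∎$$

## E The Base Learners

We use four published guarantees. They are stated here for $n$ episodes with rewards in $[0,1]$ per step, and each holds with probability at least $1-\delta$.

- **(L1)** In stationary tabular MDPs, the algorithm of Z. Zhang et al. (2024) has regret $O\big(\sqrt{H^3SAn\log^5(SAHn/\delta)}\big)$, for any given $n\ge1$.
- **(L2)** In adversarial contextual bandits with a finite policy class $\Pi$, Exp4.P (Beygelzimer et al., 2011) has regret $O\big(\sqrt{An\log(|\Pi|/\delta)}\big)$.
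- **(L3)** In tabular MDPs with fixed unknown transitions, adversarial rewards and bandit feedback, UOB-REPS (Jin et al., 2020) has regret $\tilde O(H^2S\sqrt{An})$ against every fixed policy.
- **(L4)** In a stationary $d$-dimensional linear MDP with minimal gap $\Delta_{\min}$, Cert-LSVI-UCB (W. Zhang et al., 2024) has regret $\tilde O\big(d^3H^5\Delta_{\min}^{-1}\log(1/\delta)\big)$ for all $n$ simultaneously. The hidden factors do not depend on $n$.

We use (L4) with a fixed initial state and $\delta=1/2$. After normalization, $\Delta=\Delta_{\min}/H$ and $G=\tilde O(d^3H^3/\Delta)$.

To obtain Cond. 4.1 from (L1)–(L3), restart the learner on blocks of lengths $1,2,4,\dots$ with $\delta=K^{-2}$. For (L1) this suffices, since regret is nondecreasing.

For (L2) and (L3), the learner's behavior on a prefix of a block does not depend on later rewards. We may thus apply the guarantee to each prefix padded with zero rewards, and take a union bound over the at most $K$ prefixes. The Azuma–Hoeffding inequality converts realized returns to expected returns. Summing over blocks gives a curve $\sqrt{Dn}$ of the stated order, up to polylogarithmic factors.

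## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- O. Avner, S. Mannor, O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML, 2012.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- R. Degenne, E. Garcelon, V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. UAI, 2018.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- D. Foster, A. Krishnamurthy, H. Luo. Open problem: model selection for contextual bandits. COLT, 2020.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
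- J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. NeurIPS, 2015.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- Y. Hou, Z. Zhong, V. Y. F. Tan. On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789, 2026.
- J. Huang, N. He. Robust knowledge transfer in tiered reinforcement learning. NeurIPS, 2023.
- J. Huang, L. Zhao, T. Qin, W. Chen, N. Jiang, T.-Y. Liu. Tiered reinforcement learning: pessimism in the face of uncertainty and constant regret. NeurIPS, 2022.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
- C. Jung, S. Kannan, N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. SODA, 2020.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.
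- W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
- Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. Woodruff, E. Hazan. Adaptive regret for bandits made possible: two queries suffice. ICLR, 2024.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv preprint, 2020.
- C. Rouyer, Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT, 2020.
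- X. Shang, E. Kaufmann, M. Valko. General parallel optimization without a metric. ALT, 2019.
- W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. NeurIPS, 2024.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
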